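# Optimal Attack and Optimal Defense in Online RLHF: An Exact Duality for Concave Robustness Guarantees

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study online Reinforcement Learning from Human Feedback (RLHF) against an adaptive attacker who flips preference labels. The reward class is any finite set of size $N$, the link function and the bounded loss are arbitrary, and the transitions are known. We determine exactly which concave Lipschitz bounds on the loss, as functions of the flipped fraction, can be guaranteed as the number $n$ of comparisons grows. A bound is achievable if and only if it is achievable in a one-shot game against each publicly announced fake annotator. A memoryless attack and an explicit defense meet at the value of this game. In particular, we find the minimax loss under an expected budget of $C$ flips up to an additive $O(\sqrt{n\ln(Nn)}/C)$. We also compare local and global budgets when the learner chooses its pairs. For $C\ge2\ln(1/\epsilon)$, any learner with expected loss $\epsilon$ against $C$ flips in total yields one with expected loss $15\epsilon$ against $C$ flips on every pair. The number of comparisons grows by a factor $\tilde O(\ln N)$, and a factor $\Omega(\ln N)$ is sometimes necessary.**

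***Index Terms*—reinforcement learning, human feedback, label flipping, minimax duality, approachability**

## I. Introduction

Online RLHF improves a policy by asking people to compare trajectories. These comparisons are the learner's only information about the reward, so anyone who can alter them has some control over the final policy. The basic security question is how much control a given number of altered labels buys.

Yang, Lyu, Liu and Lai [1] studied this question for the Preference-to-Reward (*P2R*) interface of [2]. Their attacker makes the labels look as if they came from a different member of the reward class. Its effort is measured by a *global* cost, the total number of flips. Their defense, *R-P2R*, withstands a known *local* cost, the number of flips per trajectory. These are two upper bounds in two cost models. They leave open what the best attack achieves against the best defense, and how the two costs are related.

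We answer the first question through a game with no noise and no learning. The attacker announces a fake annotator, that is, a table of preference probabilities. The defender reads the table and chooses a policy and a distribution of queries. The attacker then chooses the true reward, and pays for the disagreement between the true and fake annotators on those queries. We prove that the value of this game is the limiting value of the interactive problem, with no loss of constants.

For the second question, a local budget appears far more dangerous, since it places no limit on the total number of flips. We show that the difference amounts to roughly a factor $\ln N$ in comparisons.

For a finite reward class and known transitions, the paper establishes the following.

- **Exact duality.** We characterize all achievable concave Lipschitz guarantees (Corollary V.1.1). A fixed memoryless attack defeats every other such guarantee. We also obtain the limiting minimax loss for a known expected budget (Corollary V.1.2).
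- **Unknown budgets.** Suppose the loss is suboptimality, the link has slope bounded below, and rollouts can be compared with a reference. Ignorance of the budget then costs a logarithmic factor in the budget, plus a term linear in it. The logarithm cannot be removed (Theorem V.2).
- **Local versus global cost.** If the learner chooses its pairs and $C\ge 2\ln(1/\epsilon)$, a black-box reduction turns any globally robust learner with expected loss $\epsilon$ into a locally robust one (Theorem V.3).
- **Linear rewards.** With deterministic transitions and a fixed link, the optimal loss per unit of flipped fraction has the order of the 1-summing norm of the feature space. This norm lies between $\sqrt d$ and $d$ (Theorem VI.1).

We count human comparisons, not episodes or computation. The exact results do not cover a single known worst-case budget, whose guarantee is a step function. For that case we give two-sided bounds.

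Section II discusses earlier work and Section III sets up the model. Sections IV and V give the attack and the defenses. Section VI works out examples and Section VII concludes. Proofs are in the Appendix.

## II. Background and Related Work

**Attacks and Defenses in RLHF:** Poisoning of offline preference data is analyzed in [3], [4]. For linear dueling bandits, [5] obtains a corruption term of order $dC/\alpha$ in the regret, where $\alpha$ is the least slope of the link, and shows that it is tight for worst-case features and links. Related bounds hold for risk-sensitive objectives [6] and multiple imperfect sources [7]. These results give orders of growth over families of problems. Our characterization is exact and applies to each problem separately.

**General Theories:** The decision-estimation coefficient [8] has been extended to per-round contamination [9]. The upper and lower bounds there hold up to multiplicative factors, at radii that differ by $\sqrt{\ln N}$. Our attacker can concentrate its flips wherever it likes. Exact least favorable pairs are classical for testing two hypotheses with passive data [10], and [11] compares adaptive and oblivious contamination in that setting. Noiseless identification despite lies is the subject of Rényi–Ulam games [12].

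**Origins of the Methods:** Our one-shot condition has the form of Blackwell's condition for approaching a convex set [13], and our attack is a non-revealing strategy in the sense of [14]. The defense follows the reduction of approachability to online learning [15], using exponential weights. The obstacle is that the learner observes neither the flips nor the law of the delivered label. We overcome it with balanced bets around a weighted median. The local defense adapts halving with certificates [16], and its divergence is related to the clipped tests of [10], [17]. Combining logarithmically many guesses of a budget is an idea from [18].

## III. Problem Formulation

### A. Learning from Comparisons

Consider a finite episodic Markov Decision Process with trajectory set $T$ and a finite policy set $\Pi$. The true reward belongs to a known class $\mathcal R$ of $N\ge2$ functions $T\to[0,H]$. For a pair $x=(\tau,\tau')$, a human answers $1$ with probability
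$$p_r(x)=\sigma\big(r(\tau)-r(\tau')\big),$$
where $\sigma$ is a known link function.

The learner has a finite set $\mathcal U$ of *query rules*, each a distribution over pairs. Let $\mathcal Q$ be its convex hull. One example is rolling out two policies and comparing the results. Another is comparing a chosen trajectory with a reference $\tau_0$. When all rules are point masses, we say that the learner *chooses its pairs*.

In round $t=1,\dots,n$, the learner selects $u_t\in\mathcal U$ and observes $x_t\sim u_t$. A fresh label $o_t\sim\mathrm{Ber}(p_r(x_t))$ is then drawn. At the end, the learner outputs a distribution $\hat\rho$ over $\Pi$.

A known loss $\ell(r,\pi)\in[0,1]$ is extended linearly to distributions over policies. It may be the *suboptimality* $(\max_{\pi'}V_r^{\pi'}-V_r^\pi)/H$, where $V_r^\pi=\mathbb E_{\tau\sim\pi}r(\tau)$. It may also indicate that $\pi$ misses an accuracy target, or that $\pi$ is a suboptimal policy favored by the attacker.

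### B. Attacker and Guarantees

The attacker knows $r$ and the learning algorithm. It sees everything up to and including $o_t$, and then delivers a label $\tilde o_t$. Following [1], its *global cost* is
$$\mathrm{Cost}=\sum_{t=1}^n\mathbb 1\{\tilde o_t\ne o_t\},$$
and its *local cost* is the largest number of flips on any one pair.

**Definition III.1** (Profile). *A profile is a family $\varphi=(\varphi_r)_{r\in\mathcal R}$ of concave, nondecreasing, Lipschitz functions on $[0,1]$. We write $\Gamma\ge1$ for a common bound on their absolute values and Lipschitz constants.*

**Definition III.2** (Achievability). *A learner $(\zeta,\delta)$-meets $\varphi$ if, for every $r$, every $C\in\{0,\dots,n\}$ and every attacker with $\mathrm{Cost}\le C$,*
$$\mathbb P\big(\ell(r,\hat\rho)>\varphi_r(C/n)+\zeta\big)\le\delta .$$
*A profile is achievable if for all $\zeta,\delta>0$ some learner, with some $n$, $(\zeta,\delta)$-meets it.*

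The learner is not told $C$. For instance, the profile $\varphi_r(\eta)=\kappa\eta$ asks for loss at most $\kappa C/n+o(1)$.

### C. The One-Shot Game

An *annotator* is any function $f$ from pairs to $[0,1]$. It need not come from a reward. Let $\|f-p_r\|_q=\mathbb E_{x\sim q}|f(x)-p_r(x)|$, and define
$$W(\varphi)=\max_f\ \min_{\rho,\ q\in\mathcal Q}\ \max_{r\in\mathcal R}\Big[\ell(r,\rho)-\varphi_r\big(\|f-p_r\|_q\big)\Big].\tag{1}$$
All extrema are attained, by compactness.

## IV. Attack

Our attack, like that of [1], makes the labels follow a fixed false law. Here that law may lie outside the reward class, and it is chosen by (1).

**Algorithm 1** Impersonation of an annotator $f$

1. On seeing $x$ and $o$, let $p=p_r(x)$.
2. If $f(x)>p$ and $o=0$, flip with probability $(f(x)-p)/(1-p)$.
3. If $f(x)<p$ and $o=1$, flip with probability $(p-f(x))/p$.

The delivered label has law $\mathrm{Ber}(f(x))$, and a flip occurs with probability $|f(x)-p_r(x)|$.

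**Theorem IV.1.** *Let $f$ attain the maximum in (1). For every $n$ and every learner, there is an $r\in\mathcal R$ for which Algorithm 1 gives*
$$\mathbb E\,\ell(r,\hat\rho)\ge\varphi_r(\mathbb E\,\mathrm{Cost}/n)+W(\varphi).$$
*Moreover, if a learner $(\zeta,\delta)$-meets $\varphi$ with $\zeta\ge0$ and $0<\delta\le1$, then $W(\varphi)\le\zeta+5\Gamma\sqrt\delta$.*

One annotator thus works against all learners. For linear profiles it has a simple form. Given a distribution $\nu$ on $\mathcal R$, put
$$G(\nu)=\min_{\pi}\mathbb E_{r\sim\nu}\ell(r,\pi),\qquad M(\nu)=\max_{u\in\mathcal U}\ \mathbb E_{x\sim u}\min_y\mathbb E_{r\sim\nu}|p_r(x)-y|.$$
Here $G$ is the loss of a learner who knows only $\nu$, and $M$ is the flip rate needed to keep it in that state.

**Theorem IV.2.** *If $\varphi_r(\eta)=\kappa\eta$ for all $r$, then $W(\varphi)=\max_\nu[G(\nu)-\kappa M(\nu)]$. An optimal $f(x)$ is a median of $p_r(x)$ under a maximizing $\nu$.*

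With a small budget, the attacker should leave alone the discrepancies that sampling noise already hides. For $v(p)=p(1-p)$, define
$$\Delta(p,y)=\max_{|b|\le1/C}\big\{b(y-p)-b^2v(p)\big\}.\tag{2}$$

**Theorem IV.3.** *Let $0<\epsilon\le1/e$, $\Lambda=\ln(1/\epsilon)$ and $C\ge2\Lambda$. Suppose a learner has expected loss at most $\epsilon$ for every reward and every attacker with $\mathrm{Cost}\le C$. Let $\mathbb E_f$ refer to running it on labels drawn from an annotator $f$. Then, for all $f$ and $r$,*
$$\mathbb E_f\big[\ell(r,\hat\rho)\,e^{-4\Lambda Z}\big]\le4\epsilon,\qquad Z=\sum_{t=1}^n\Delta\big(p_r(x_t),f(x_t)\big).$$

In words, a robust learner run on a fake annotator rarely errs without also asking questions on which the fake and the truth differ detectably. The local defense relies on this fact.

## V. Defense

### A. Global Cost

The defense keeps weights on *scenarios* $(r,\gamma)$, where $r\in\mathcal R$ and $\gamma\in\{0,\Gamma/n,2\Gamma/n,\dots,\Gamma\}$ is a price for flips. Set
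$$S=N(n+1),\qquad a_r(\gamma)=\max_{\eta\in[0,1]}[\varphi_r(\eta)-\gamma\eta],\qquad\lambda=\frac1{3\Gamma}\sqrt{\frac{2\ln S}{n}}.$$

**Algorithm 2** Median Defense

Let $\mu_1$ be uniform over scenarios. For $t=1,\dots,n$:

1. Let $w_t(r)=\sum_\gamma\gamma\mu_t(r,\gamma)$. For each pair $x$, let $f_t(x)$ be a $w_t$-weighted median of $p_r(x)$.
2. Choose $(\pi_t,u_t)$ minimizing $\mathbb E_{\mu_t}[\ell(r,\pi)-\gamma\|f_t-p_r\|_u]$, and draw $x_t\sim u_t$.
3. Set $b_t(r)=\operatorname{sign}(p_r(x_t)-f_t(x_t))$. Give ties a value in $[-1,1]$ that makes $\sum_rw_t(r)b_t(r)=0$.
4. Receive $\tilde o_t$ and set $z_t(r,\gamma)=\ell(r,\pi_t)-a_r(\gamma)+\gamma b_t(r)(\tilde o_t-p_r(x_t))$.
5. Update $\mu_{t+1}\propto\mu_te^{\lambda z_t}$.

Output the uniform mixture $\hat\rho$ of $\pi_1,\dots,\pi_n$.

A scenario gains weight when the current policy is bad for it, and when the label falls on its side of the median. Because the bets $b_t$ are balanced, the weighted average of $z_t$ does not depend on the delivered label.

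**Theorem V.1.** *For every profile, every $r\in\mathcal R$ and every attacker, Algorithm 2 satisfies*
$$\mathbb E\,\ell(r,\hat\rho)\le\varphi_r(\mathbb E\,\mathrm{Cost}/n)+W(\varphi)+6\Gamma\sqrt{\ln S/n}.$$
*For $\delta\in(0,1)$, with probability at least $1-\delta$, it also satisfies*
$$\ell(r,\hat\rho)\le\varphi_r(\mathrm{Cost}/n)+W(\varphi)+7\Gamma\sqrt{\ln(S/\delta)/n}.$$

Theorems IV.1 and V.1 immediately give the main result.

**Corollary V.1.1** (Duality). *A profile $\varphi$ is achievable if and only if, for every annotator $f$, there are $\rho$ and $q\in\mathcal Q$ such that*
$$\ell(r,\rho)\le\varphi_r(\|f-p_r\|_q)\quad\text{for all }r\in\mathcal R.$$

For concave guarantees, the attacker therefore gains nothing in the limit from memory, timing or secrecy.

Now let $D_n(C)$ be the minimax expected loss against attackers with $\mathbb E\,\mathrm{Cost}\le C$, when $C$ is known. For $0<\eta<1$, define
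$$D(\eta)=\min_{\gamma\in[0,1/\eta]^{\mathcal R}}\ \max_f\ \min_{\rho,q}\ \max_r\Big[\ell(r,\rho)-\gamma_r\big(\|f-p_r\|_q-\eta\big)\Big].$$

**Corollary V.1.2.** *For $0<C<n$,*
$$D(C/n)\le D_n(C)\le D(C/n)+\frac{6\sqrt{n\ln S}}{C}.$$

The remainder does not depend on the link, the horizon or the number of trajectories. If the attacker must obey $\mathrm{Cost}\le C$ surely, the upper bound still holds. The lower bound becomes $D(\xi C/n)-\xi$ for any $\xi\in(0,1)$, by stopping an attack of expected cost $\xi C$ after $C$ flips and applying Markov's inequality.

**Remark V.1.** Appendix D also justifies three extensions.

1. *Regret.* Suppose $(\pi_t,u_t)$ must lie in a given subset of $\Pi\times\mathcal U$ and the loss is averaged over rounds. Theorems IV.1 and V.1 hold with $(\rho,q)$ ranging over the convex hull of that subset.
2. *Infinite classes.* If $\varphi_r$ does not depend on $r$, one may run Algorithm 2 on a finite subclass that approximates every $p_r$ and $\ell(r,\cdot)$ uniformly within $\zeta$. This adds at most $2\Gamma\zeta$ to the bounds.
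3. *Estimated transitions.* Knowing $\ell$ within $\zeta$, and each query rule within total variation $\zeta$, adds $O(\Gamma\zeta)$. For the suboptimality loss, such estimates can be obtained from unlabeled episodes, which the attacker cannot touch.

By Theorem IV.2 and the second extension, the least $\kappa$ for which $\kappa\eta$ is achievable is, for any class,
$$\kappa^*=\sup_\nu\frac{G(\nu)}{M(\nu)},\tag{3}$$
where $\nu$ is finitely supported and $0/0=0$.

### B. Unknown Budget

*R-P2R* is given the attacker's budget. The duality shows what such knowledge is worth for global budgets ranging over about $J$ powers of two.

**Theorem V.2.** *Let the loss be suboptimality, let $\sigma'\ge\alpha>0$ on $[-H,H]$, and let $\mathcal Q$ contain the law of $(\tau,\tau_0)$, $\tau\sim\pi$, for each $\pi$. Fix an integer $J\ge1$.*

*(a) Some achievable profile satisfies, for all $r$ and whenever $2^{-J}\le4J\eta<1$,*
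$$\varphi_r(\eta)\le D(4J\eta)+\frac{2J\eta}{\alpha H}.$$

*(b) There is such a problem, with $H=1$ and $\alpha=1/2$, in which $D(\eta)\le6\sqrt\eta$ for all $\eta$, but every achievable profile has $\varphi_r(\eta)\ge\frac12\sqrt{J\eta}$ for some $r$ and some $\eta\in[4^{-J}/J,\,1/(4J)]$.*

So the factor $J$ in (a) cannot be replaced by $o(J)$.

### C. Local Cost

Suppose the learner chooses its pairs, and let $\mathscr A$ be a learner that uses $n$ comparisons. We run $\mathscr A$ on a simulated annotator, which needs no human labels, and then audit the questions it asked. Let $L=\lceil\log_2N\rceil$, $\Lambda=\ln(1/\epsilon)$ and $\beta=c\ln(nL/\epsilon)$, for a large universal constant $c$. Let $k$ be the least integer with $2^k\ge512\beta\Lambda n$.

**Algorithm 3** Simulate and Audit

Start with $\mathcal B=\mathcal R$ and perform $2L$ trials:

1. Let $f(x)$ be a median of the values $p_r(x)$, $r\in\mathcal B$.
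2. Simulate $\mathscr A$ on labels drawn from $f$. Record its pairs $x_1,\dots,x_n$ and its output.
3. For each level $j=1,\dots,k$, draw $2^{k-j}$ independent uniform indices from $\{1,\dots,n\}$.
4. Test each index $t$ drawn at level $j$: request $2^j$ human labels on $x_t$, compute their delivered mean $\bar o$, and form $I=\{p\in[0,1]:\Delta(p,\bar o)\le\beta2^{-j}\}$.
5. At the first test with $f(x_t)\notin I$, delete from $\mathcal B$ every $r$ with $p_r(x_t)\notin I$ and declare the trial failed.

Output the average of the recorded outputs of the trials that did not fail. If $\mathcal B$ becomes empty or all trials fail, output any policy.

**Theorem V.3.** *Suppose the learner chooses its pairs, $0<\epsilon\le1/e$ and $C\ge2\ln(1/\epsilon)$. Suppose $\mathscr A$ has expected loss at most $\epsilon$ against every attacker of global cost at most $C$. Then Algorithm 3 has expected loss at most $15\epsilon$ against every attacker of local cost at most $C$. It uses $O\big(nL\ln^3(nL/\epsilon)\big)$ comparisons.*

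A global attacker is also a local attacker with the same budget. Under these assumptions, the two models therefore have the same query complexity up to a factor $\tilde O(\ln N)$ and a constant in the loss. For an indicator loss, the accuracy target is unchanged and only the failure probability is multiplied by $15$.

## VI. Examples

In this section transitions are deterministic, so policies can be identified with trajectories. Unless stated otherwise, the learner may compare any trajectory with $\tau_0$.

### A. Linear Rewards

Let $\mathcal F$ be a $d$-dimensional space of functions on $T$ that vanish at $\tau_0$. Let $\mathcal R$ consist of all $r:T\to[0,H]$ with $r-r(\tau_0)\in\mathcal F$. Define $s_1(\mathcal F)$ as the least $s$ such that
$$\sum_i\|h_i\|_\infty\le s\max_\tau\sum_i|h_i(\tau)|$$
for all finite families in $\mathcal F$. This is the 1-summing norm of the identity map of $(\mathcal F,\|\cdot\|_\infty)$ [19].

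**Theorem VI.1.** *For the suboptimality loss, if $0<\alpha\le\sigma'\le\bar\alpha$ on $[-H,H]$, then*
$$\frac{s_1(\mathcal F)}{2\bar\alpha}\le H\kappa^*\le\frac{2s_1(\mathcal F)}{\alpha},\qquad\sqrt d\le s_1(\mathcal F)\le d.$$
*For unrestricted rewards on $d+1$ trajectories, $s_1=d$. For additive rewards on $\{0,1\}^d$ with $\tau_0=0$, $s_1=\Theta(\sqrt d)$.*

The familiar factor $d$ is thus a feature of the worst case. It can fall to $\sqrt d$, and no choice of features does better.

### B. Finding a Good Response

Take responses $1,\dots,K$ and rewards $r_1,\dots,r_K$, with $r_i(\tau_0)=0$. Use the Bradley–Terry link and the loss $\ell(r_i,j)=\mathbb 1\{j\ne i\}$.

First let $r_i(j)=\mathbb 1\{j=i\}$ and $g=\sigma(1)-\sigma(0)$. If $m$ is the largest mass of $\nu$, then $G=1-m$ and $M=g\min\{m,1-m\}$. Hence $\kappa^*=(K-1)/g$ exactly. Against $f=p_{r_j}$, however, querying and playing $j$ satisfies the one-shot condition with $\kappa=1/g$. Restricting the fake annotator to the reward class, as in [1], loses a factor $K-1$ here.

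**Theorem VI.2.** *Let $r_i(j)$ equal $0$, $1$ or $1/2$ according as $j<i$, $j=i$ or $j>i$, and let $C$ be an integer.*

*(a) We have $\kappa^*\le20$. Against global cost $C$, expected loss $1/30$ is attainable with $O(C+\ln K)$ comparisons.*

*(b) Against local cost $C$, expected loss at most $1/2$ requires at least $(C+1)\log_3(K/2)$ comparisons.*

*(c) If the queries are drawn from any one fixed distribution, then $\kappa^*\ge(K-1)/2$.*

With $C=\lceil\ln K\rceil$, parts (a) and (b) show that the factor $L$ in Theorem V.3 is necessary. Parts (a) and (c) show that collecting feedback online can improve robustness by an unbounded factor.

## VII. Conclusion

For concave guarantees, the limits of label-flipping attacks and defenses coincide and are given by the one-shot game (1). Local budgets reduce to global ones at a cost of about $\ln N$ when the learner chooses its pairs. Two questions remain open. One is the exact minimax loss for a single known worst-case budget. The other is efficient implementation, since our algorithms enumerate the reward class.

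## References

[1] C. Yang, M. Lyu, G. Liu, and L. Lai. Human feedback attack on online RLHF: Attack and robust defense. 2025.

[2] Y. Wang, Q. Liu, and C. Jin. Is RLHF more difficult than standard RL? A theoretical perspective. In *NeurIPS*, 2023.

[3] A. Nika, J. Nöther, D. Mandal, P. Kamalaruban, A. Singla, and G. Radanovic. Policy teaching via data poisoning in learning from human preferences. In *AISTATS*, 2025.

[4] C. Yang, W. Xu, and L. Lai. Efficient preference poisoning attack on offline RLHF. *arXiv:2605.02495*, 2026.

[5] Q. Di, J. He, and Q. Gu. Nearly optimal algorithms for contextual dueling bandits from adversarial feedback. In *ICML*, 2025.

[6] X. Ni and L. Lai. Robust risk-sensitive reinforcement learning from corrupted human feedback. *arXiv:2609.38938*, 2026.

[7] M. Shi, Y. Liang, N. B. Shroff, and A. Swami. Regret bounds for reinforcement learning from multi-source imperfect preferences. *arXiv:2603.20453*, 2026.

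[8] D. J. Foster, S. M. Kakade, J. Qian, and A. Rakhlin. The statistical complexity of interactive decision making. *arXiv:2112.13487*, 2021.

[9] F. Chen and A. Rakhlin. Decision making in changing environments: Robustness, query-based learning, and differential privacy. *arXiv:2501.14928*, 2025.

[10] P. J. Huber. A robust version of the probability ratio test. *Annals of Mathematical Statistics*, 36(6):1753–1758, 1965.

[11] S. Vallinayagam, A. Pensia, and V. Jog. On the sample complexity of robust binary hypothesis testing. *arXiv:2605.24741*, 2026.

[12] A. Pelc. Searching games with errors—fifty years of coping with liars. *Theoretical Computer Science*, 270:71–109, 2002.

[13] D. Blackwell. An analog of the minimax theorem for vector payoffs. *Pacific Journal of Mathematics*, 6(1):1–8, 1956.

[14] R. J. Aumann and M. Maschler. *Repeated Games with Incomplete Information*. MIT Press, 1995.

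[15] J. Abernethy, P. L. Bartlett, and E. Hazan. Blackwell approachability and no-regret learning are equivalent. In *COLT*, 2011.

[16] T. Hegedűs. Generalized teaching dimensions and the query complexity of learning. In *COLT*, 1995.

[17] C. L. Canonne, G. Kamath, A. McMillan, A. Smith, and J. Ullman. The structure of optimal private tests for simple hypotheses. In *STOC*, 2019.

[18] T. Lykouris, V. Mirrokni, and R. Paes Leme. Stochastic bandits robust to adversarial corruptions. In *STOC*, 2018.

[19] J. Diestel, H. Jarchow, and A. Tonge. *Absolutely Summing Operators*. Cambridge University Press, 1995.

## Appendix

### A. Proof of Theorem IV.1

Under Algorithm 1, the law of everything the learner sees is the same for all $r$. Hence so are $\rho=\mathbb E\hat\rho$ and $q=\frac1n\sum_t\mathbb Eu_t\in\mathcal Q$. For each $r$,
$$\mathbb E\,\ell(r,\hat\rho)=\ell(r,\rho),\qquad\mathbb E\,\mathrm{Cost}/n=\|f-p_r\|_q.$$
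The first claim now follows from (1). Fix the reward $r$ that it provides.

Let $m=\lceil\delta^{-1/2}\rceil$ and $C_j=\lfloor jn/m\rfloor$ for $j=1,\dots,m$. The attack that stops after $C_j$ flips agrees with Algorithm 1 on $\{\mathrm{Cost}\le C_j\}$. So under Algorithm 1,
$$\mathbb P\big(\mathrm{Cost}\le C_j,\ \ell(r,\hat\rho)>\varphi_r(C_j/n)+\zeta\big)\le\delta.$$
The least $j$ with $\mathrm{Cost}\le C_j$ has $C_j/n\le\mathrm{Cost}/n+1/m$. Thus $Y=\ell(r,\hat\rho)-\varphi_r(\mathrm{Cost}/n)$ is at most $\zeta+\Gamma/m$ outside an event of probability $m\delta$. It is always at most $2\Gamma$. By the first claim and Jensen's inequality,
$$W(\varphi)\le\mathbb EY\le\zeta+\Gamma/m+2\Gamma m\delta\le\zeta+5\Gamma\sqrt\delta.\qquad\square$$

### B. Proof of Theorem IV.2

Fix $f$. The function $\mathbb E_\nu[\ell(r,\rho)-\kappa\|f-p_r\|_q]$ is affine in $\nu$ and in $(\rho,q)$. By the minimax theorem, the inner value in (1) is
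$$\max_\nu\Big[G(\nu)-\kappa\max_u\mathbb E_{x\sim u}\mathbb E_\nu|f(x)-p_r(x)|\Big].$$
Exchange the maxima over $f$ and $\nu$. A pointwise median minimizes $\mathbb E_\nu|f(x)-p_r(x)|$ for all $x$ at once, and turns the maximum over $u$ into $M(\nu)$. $\square$

### C. Proof of Theorem IV.3

Write $z=|y-p|$ and $v=v(p)$, with the convention $0/0=0$. Solving (2) gives
$$\Delta(p,y)=\frac{z^2}{4v}\ \text{ if }z\le\frac{2v}C,\qquad\Delta(p,y)=\frac zC-\frac v{C^2}\ge\frac z{2C}\ \text{ otherwise.}\tag{4}$$
Also, $e^s\le1+s+s^2$ for $|s|\le1$ gives, for $o\sim\mathrm{Ber}(p)$,
$$\mathbb Ee^{b(o-p)}\le e^{b^2v}\qquad(|b|\le1).\tag{5}$$

Call a pair *near* if $|f(x)-p_r(x)|\le2v(p_r(x))/C$, and *far* otherwise. Consider the attack that impersonates $f$ on far pairs and leaves near pairs alone. Let $\mathbb P_1$ be the law of the interaction, including the flips. Let $\mathbb P_0$ be the same law, except that labels on near pairs are drawn from $f$. Under $\mathbb P_0$ the learner faces exactly the annotator $f$.

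Let $A=\{\mathrm{Cost}\le C\}$. Stopping the attack when its budget runs out changes nothing on $A$, so $\mathbb E_1[\ell\mathbb 1_A]\le\epsilon$. With $p_t=p_r(x_t)$, the likelihood ratio is
$$R=\frac{d\mathbb P_0}{d\mathbb P_1}=\prod_{t:\,x_t\text{ near}}\big(1+\theta_t(o_t-p_t)\big),\qquad\theta_t=\frac{f(x_t)-p_t}{v(p_t)}.$$
On near pairs, $|\Lambda\theta_t|\le2\Lambda/C\le1$ and $\theta_t^2v(p_t)=4\Delta(p_t,f(x_t))$. Applying $1+s\le e^s$ and (5) round by round gives $\mathbb E_1[R^\Lambda e^{-4\Lambda^2Z}]\le1$. Since $0\le\ell\le1$, Hölder's inequality yields
$$\mathbb E_0[\ell\mathbb 1_Ae^{-4\Lambda Z}]=\mathbb E_1[Re^{-4\Lambda Z}\ell\mathbb 1_A]\le\epsilon^{1-1/\Lambda}=e\epsilon.$$

On a far pair, the flip probability is at most $2C\Delta(p_t,f(x_t))$ by (4). Since $e^{\Lambda/C}-1\le2\Lambda/C$, conditioning round by round gives $\mathbb E_0\exp(\Lambda\,\mathrm{Cost}/C-4\Lambda Z)\le1$. Hence $\mathbb E_0[\mathbb 1_{A^c}e^{-4\Lambda Z}]\le e^{-\Lambda}=\epsilon$. The two bounds sum to $(e+1)\epsilon\le4\epsilon$. $\square$

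### D. Proof of Theorem V.1 and Remark V.1

**Lemma A.1.** *For every $\eta\in[0,1]$, with the minimum taken over the grid of prices,*
$$\varphi_r(\eta)\le\min_\gamma[a_r(\gamma)+\gamma\eta]\le\varphi_r(\eta)+\Gamma/n.$$

*Proof.* The first inequality follows from the definition of $a_r$. For the second, take a supergradient $\gamma^*\in[0,\Gamma]$ of $\varphi_r$ at $\eta$, and a grid point $\gamma$ within $\Gamma/n$ of it. For every $\eta'\in[0,1]$,
$$\varphi_r(\eta')-\gamma(\eta'-\eta)\le\varphi_r(\eta)+(\gamma^*-\gamma)(\eta'-\eta)\le\varphi_r(\eta)+\Gamma/n.\qquad\square$$

**Lemma A.2.** *Let $m_t(x)=\mathbb E_{\mu_t}[\gamma|p_r(x)-f_t(x)|]$ and $\xi_t=\mathbb E_{x\sim u_t}m_t(x)-m_t(x_t)$. Whatever label is delivered, $\mathbb E_{\mu_t}z_t\le W(\varphi)+\xi_t$.*

*Proof.* At a weighted median, the weights strictly above and strictly below differ by at most the weight of the ties. So Step 3 is feasible. Since $\sum_rw_t(r)b_t(r)=0$, we may replace $\tilde o_t$ by $f_t(x_t)$ in the average of $z_t$. This gives
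$$\begin{aligned}\mathbb E_{\mu_t}z_t&=\mathbb E_{\mu_t}[\ell(r,\pi_t)-a_r(\gamma)]-m_t(x_t)\\&=\mathbb E_{\mu_t}\big[\ell(r,\pi_t)-a_r(\gamma)-\gamma\|f_t-p_r\|_{u_t}\big]+\xi_t.\end{aligned}$$
Let $(\rho,q)$ be an optimal reply to $f_t$ in (1). The objective of Step 2 is affine, so replacing $(\pi_t,u_t)$ by $(\rho,q)$ cannot decrease the last average. After this replacement, Lemma A.1 bounds each term by $\ell(r,\rho)-\varphi_r(\|f_t-p_r\|_q)\le W(\varphi)$. $\square$

*Proof of Theorem V.1.* We have $|a_r(\gamma)|\le\Gamma$, so $|z_t|\le3\Gamma$. Hoeffding's lemma gives $\ln\mathbb E_{\mu_t}e^{\lambda z_t}\le\lambda\mathbb E_{\mu_t}z_t+\frac92\lambda^2\Gamma^2$. Summing over $t$, every scenario satisfies
$$\sum_tz_t(r,\gamma)\le\sum_t\mathbb E_{\mu_t}z_t+\frac{\ln S}\lambda+\frac92\lambda\Gamma^2n=\sum_t\mathbb E_{\mu_t}z_t+3\Gamma\sqrt{2n\ln S}.$$
Now let $r$ be the true reward and put $\xi'_t=b_t(r)(p_r(x_t)-o_t)$. Then
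$$z_t(r,\gamma)\ge\ell(r,\pi_t)-a_r(\gamma)-\gamma\mathbb 1\{\tilde o_t\ne o_t\}-\gamma\xi'_t.\tag{6}$$
Together with Lemma A.2, this shows that on every path and for every grid point $\gamma$,
$$\ell(r,\hat\rho)\le a_r(\gamma)+\gamma\frac{\mathrm{Cost}}n+W(\varphi)+3\Gamma\sqrt{\frac{2\ln S}n}+\frac1n\sum_t(\xi_t+\gamma\xi'_t).\tag{7}$$

The function $m_t$ is fixed before $x_t$ is drawn, and $b_t$ is fixed before $o_t$ is drawn. Hence $\xi_t/\Gamma$ and $\xi'_t$ are martingale differences, each conditionally confined to an interval of length one.

For the first claim, take expectations in (7) and apply Lemma A.1 at $\eta=\mathbb E\,\mathrm{Cost}/n$. The remainder is $3\Gamma\sqrt{2\ln S/n}+\Gamma/n\le6\Gamma\sqrt{\ln S/n}$.

For the second claim, the Azuma–Hoeffding inequality shows that, with probability at least $1-\delta$, both $\sum_t\xi_t/\Gamma$ and $\sum_t\xi'_t$ are at most $\sqrt{n\ln(2/\delta)/2}$. The last term of (7) is then at most $\Gamma\sqrt{2\ln(2/\delta)/n}$ for all $\gamma$ simultaneously. Apply Lemma A.1 at $\eta=\mathrm{Cost}/n$ and use $4\sqrt2+1\le7$. $\square$

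*Proof of Remark V.1.* For regret, the pair $(\rho,q)$ of Appendix A lies in the stated convex hull, and Lemma A.2 holds when Step 2 minimizes over the allowed subset.

For infinite classes, use the scenarios of the representative of the true reward. This weakens (6) by at most $\zeta+\Gamma\zeta$. Finite approximating subclasses exist for every $\zeta>0$ because $T$ and $\Pi$ are finite. Lower bounds for finite subclasses apply to the whole class, so (3) follows.

For estimated transitions, the objective of Step 2 is perturbed by at most $(1+\Gamma)\zeta$, and each $z_t$ by at most $\zeta$. Thus Lemma A.2 and (6) hold with errors $O(\Gamma\zeta)$. $\square$

### E. Proof of Corollary V.1.2

Let $\eta=C/n$ and $\varphi^\gamma_r(s)=\gamma_r(s-\eta)$, so that $D(\eta)=\min_\gamma W(\varphi^\gamma)$. These profiles admit $\Gamma=1/\eta$, and Theorem V.1 gives the upper bound.

For the lower bound, fix a learner whose worst expected loss under the budget is $D'$. Let $\psi_r(s)$ be the supremum of its expected loss under $r$, over attacks with $\mathbb E\,\mathrm{Cost}\le sn$. This function is nondecreasing with values in $[0,1]$. It is concave because the attacker can randomize between attacks. It therefore has a supergradient $\gamma_r\in[0,1/\eta]$ at $\eta$. Every attack then satisfies
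$$\mathbb E\,\ell(r,\hat\rho)\le D'+\gamma_r(\mathbb E\,\mathrm{Cost}/n-\eta).$$
Theorem IV.1 gives $W(\varphi^\gamma)\le D'$. $\square$

In particular, $D(\eta)=\lim_nD_n(\eta n)$ is nondecreasing.

### F. Proof of Theorem V.2

(a) For $j=1,\dots,J$, let $\gamma^j$ attain the minimum defining $D(2^{-j})$. The affine profile $\varphi^j_r(s)=D(2^{-j})+\gamma^j_r(s-2^{-j})$ has $W(\varphi^j)=0$. Using the same formula for $s>1$, define the profile
$$\varphi_r(\eta)=\min_j\varphi^j_r(2J\eta)+\frac{2J\eta}{\alpha H}.$$
Choosing $j$ with $2^{-j}\le4J\eta<2^{1-j}$ shows that it obeys the stated bound.

To check achievability, fix $f$ and let $(\rho_j,q_j)$ be an optimal reply for $\varphi^j$. Let $q'_j\in\mathcal Q$ be the law of $(\tau,\tau_0)$ with $\tau\sim\rho_j$. Let $q$ be the average of the $2J$ distributions $q_j,q'_j$.

Let $h(\tau)\in[-H,H]$ minimize $|\sigma(h(\tau))-f(\tau,\tau_0)|$. Projection onto an interval is a contraction, so for every $r$,
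$$|h(\tau)-r(\tau)+r(\tau_0)|\le|f(\tau,\tau_0)-p_r(\tau,\tau_0)|/\alpha.$$
Choose $i$ maximizing $\mathbb E_{\tau\sim\rho_i}h(\tau)$. For $j\ne i$,
$$\ell(r,\rho_i)-\ell(r,\rho_j)\le\frac{\|f-p_r\|_{q'_i}+\|f-p_r\|_{q'_j}}{\alpha H}\le\frac{2J\|f-p_r\|_q}{\alpha H}.$$
The outer inequality is trivial for $j=i$. Also $\ell(r,\rho_j)\le\varphi^j_r(2J\|f-p_r\|_q)$ for all $j$. Thus $(\rho_i,q)$ satisfies the condition of Corollary V.1.1.

(b) Take one-step responses $\tau_0$ and $(j,a)$, for $1\le j\le J$ and $1\le a\le2^j$. The reward $r_{ja}$ equals $2^{-j}$ on $(j,a)$ and zero elsewhere. Use $\sigma(z)=(1+z)/2$ and comparisons with $\tau_0$. Then
$$M(\nu)=\max_{j,a}2^{-j-1}\min\{\nu_{ja},1-\nu_{ja}\}.$$
Play the response belonging to the heaviest atom of $\nu$. Every other atom has mass at most $1/2$ and contributes $\nu_{ja}2^{-j}\le2M(\nu)$ to the loss. Hence
$$G(\nu)\le\sum_j\min\{2^{-j},2^{j+1}M(\nu)\}\le4\sqrt{2M(\nu)}\le3\sqrt\eta+3M(\nu)/\sqrt\eta.$$
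Theorems IV.2 and V.1 with $\kappa=3/\sqrt\eta$ give $D(\eta)\le6\sqrt\eta$.

Now let $\varphi$ be achievable, and let $(\rho,q)$ be a reply to $f\equiv1/2$ as in Corollary V.1.1. Some group $j$ has query mass at most $1/J$. At least half of its responses have $\rho$-mass at most $1/2$, and one of these, say $(j,a)$, has query mass at most $2^{1-j}/J$. For $r=r_{ja}$ and $\eta=4^{-j}/J$, we get $\|f-p_r\|_q\le\eta$. Therefore
$$\varphi_r(\eta)\ge\ell(r,\rho)\ge2^{-j-1}=\tfrac12\sqrt{J\eta}.\qquad\square$$

### G. Proof of Theorem V.3

**Lemma A.3.** *Let $C\ge1$.*

*(i) The set $\{p\in[0,1]:\Delta(p,y)\le a\}$ is an interval.*

*(ii) If $\Delta(p,y)\le a$ and $\Delta(p',y)\le a$, then $\Delta(p,p')\le64a$.*

*(iii) If $\bar o$ is the mean of $m$ independent $\mathrm{Ber}(p)$ labels after at most $C$ flips, then $\mathbb P(m\Delta(p,\bar o)>\beta)\le2e^{1-\beta}$.*

*Proof.* (i) Each function in the maximum (2) is convex in $p$.

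(ii) By (4), $|y-p|\le2\sqrt{av(p)}+2aC$, and likewise for $p'$. Put $z=|p-p'|$ and $v=v(p)$. Since $v(p')\le v+z$, we have $2\sqrt{av(p')}\le2\sqrt{av}+2a+z/2$. The triangle inequality then gives $z\le8\sqrt{av}+12aC$. So $z\le16\sqrt{av}$ or $z\le24aC$. By (2), $\Delta(p,p')\le\min\{z^2/(4v),z/C\}\le64a$.

(iii) The function $\Delta(p,\cdot)$ is $1/C$-Lipschitz, so the flips change $m\Delta$ by at most one. By (5) and the variational formula for relative entropy, $\Delta(p,y)\le\mathrm{kl}(y\|p)$. By Chernoff's bound, the clean mean $y$ satisfies $m\,\mathrm{kl}(y\|p)>\beta-1$ with probability at most $2e^{1-\beta}$. $\square$

*Proof of Theorem V.3.* The algorithm uses at most $n'=2Lk2^k$ labels. Put $\Theta=\ln(nL/\epsilon)\ge1$. Then $2^k\le1024c\,\Theta^2n$ and $k=O(\Theta+\ln c)$, which gives the stated count. It also gives $\ln(2en'/\epsilon)=O(\Theta+\ln c)\le\beta$ for a large enough universal $c$.

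Let $r$ be the true reward, and let $\mathcal E$ be the event that $p_r(x_t)\in I$ in every test. Each test suffers at most $C$ flips, and there are at most $n'$ tests. Lemma A.3(iii) gives $\mathbb P(\mathcal E^c)\le\epsilon$.

On $\mathcal E$, the reward $r$ is never deleted. In a failed trial, the interval $I$ lies strictly on one side of a median, so at least half of $\mathcal B$ is deleted. Hence at most $L$ trials fail on $\mathcal E$, and at least $L$ pass.

Consider one trial. Condition on the past and on the simulated run, and put $\Delta_t=\Delta(p_r(x_t),f(x_t))\le1$. Call index $t$ *exposed at level $j$* if $\Delta_t>64\beta2^{-j}$. By Lemma A.3(ii), on $\mathcal E$ a trial can pass only if no index is drawn at a level where it is exposed. For every $t$,
$$\sum_{j=1}^k2^{k-j}\mathbb 1\{\Delta_t>64\beta2^{-j}\}\ge\frac{2^k\Delta_t}{128\beta}-\frac12.$$
Indeed, if $t$ is exposed at no level, the right side is at most zero. Otherwise its first exposed level $j$ satisfies $\Delta_t\le128\beta2^{-j}$, and that term alone suffices.

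The indices are independent and uniform. With $Z=\sum_t\Delta_t$, the probability of drawing no exposed index is therefore at most
$$\exp\Big(\frac12-\frac{2^kZ}{128\beta n}\Big)\le\sqrt e\,e^{-4\Lambda Z}.$$

Let $\rho_i$ be the output recorded in trial $i$. Its annotator $f$ is determined by the past, so Theorem IV.3 applies conditionally and gives
$$\mathbb E\big[\ell(r,\rho_i)\,\mathbb 1\{\text{trial }i\text{ passes}\}\,\mathbb 1_{\mathcal E}\big]\le4\sqrt e\,\epsilon.$$
On $\mathcal E$ the final output averages at least $L$ passing trials. Consequently
$$\mathbb E\,\ell(r,\hat\rho)\le\epsilon+\frac{2L}L\cdot4\sqrt e\,\epsilon\le15\epsilon.\qquad\square$$

### H. Proof of Theorem VI.1

We use (3). Draw $r,r'$ independently from $\nu$, let $\tau_r$ maximize $r$, and let $h=(r-r(\tau_0))-(r'-r'(\tau_0))\in\mathcal F$. Playing $\tau_{r'}$ and using symmetry,
$$HG(\nu)\le\mathbb E[r(\tau_r)-r(\tau_{r'})]=\tfrac12\mathbb E[h(\tau_r)-h(\tau_{r'})]\le\mathbb E\|h\|_\infty\le s_1\max_\tau\mathbb E|h(\tau)|.$$
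For each $\tau$, we have $\alpha\mathbb E|h(\tau)|\le\mathbb E|p_r(\tau,\tau_0)-p_{r'}(\tau,\tau_0)|\le2M(\nu)$. This proves the upper bound.

For the lower bound, take any $h_1,\dots,h_m\in\mathcal F$, scaled by a common factor so that $\|h_i\|_\infty\le H/2$. Let $\nu$ be uniform on the rewards $H/2\pm h_i$. The mean reward is constant and $h_i(\tau_0)=0$, so $HG(\nu)\ge\frac1{2m}\sum_i\|h_i\|_\infty$. Taking $y=\sigma(0)$ gives $M(\nu)\le\frac{\bar\alpha}m\max_\tau\sum_i|h_i(\tau)|$. Now take the supremum over families.

The 1-summing norm dominates the 2-summing norm, and the 2-summing norm of the identity of any $d$-dimensional normed space is $\sqrt d$ [19]. Hence $s_1\ge\sqrt d$. For a basis $e_1,\dots,e_d$ of $\mathcal F$, choose $\tau_1,\dots,\tau_d$ maximizing $|\det(e_i(\tau_j))|$. Cramer's rule gives $\|h\|_\infty\le\sum_j|h(\tau_j)|$ on $\mathcal F$, so $s_1\le d$.

For unrestricted rewards, the indicators of the $d$ trajectories other than $\tau_0$ show that $s_1=d$. For $h(\tau)=\langle\theta,\tau\rangle$ with $\tau$ uniform on $\{0,1\}^d$, the variable $h(\tau)$ is a constant plus $\frac12\sum_i\theta_i\varepsilon_i$, with independent random signs $\varepsilon_i$. By symmetry and Khintchine's inequality, for a universal $c'>0$,
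$$\mathbb E|h(\tau)|\ge\tfrac12\mathbb E\Big|\sum_i\theta_i\varepsilon_i\Big|\ge c'\|\theta\|_2\ge c'\|h\|_\infty/\sqrt d.$$
Summing over a family gives $s_1=O(\sqrt d)$. $\square$

### I. Proof of Theorem VI.2

(a) Given $\nu$, query a median index $j$. The rewards with $i>j$, $i<j$ and $i=j$ give the probabilities $\sigma(0)$, $\sigma(1/2)$ and $\sigma(1)$, which are more than $1/10$ apart. The first two groups each have mass at most $1/2$. The minimum over $y$ is attained at one of the three values, so
$$M(\nu)\ge\tfrac1{10}\min\{\tfrac12,1-\nu_j\}\ge G(\nu)/20.$$
Theorem V.1 then gives expected loss at most $20C/n+120\sqrt{\ln(K(n+1))/n}$. This is at most $1/30$ for some $n=O(C+\ln K)$.

(b) Let the attacker deliver $0$ for the first $C$ labels on each pair and leave the rest unchanged. At most $m=\lfloor n/(C+1)\rfloor$ pairs are asked more than $C$ times. Reveal $p_r(x)$ to the learner when a pair $x$ passes this threshold, so that it can simulate all further labels on $x$ itself. Each revelation takes one of three values. For fixed internal randomness there are thus at most $3^m$ outputs, and the loss averaged over the $K$ rewards is at least $1-3^m/K$. Expected loss at most $1/2$ forces $3^m\ge K/2$.

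(c) Let $q$ be the fixed distribution. The rewards $r_i$ and $r_{i+1}$ differ only at responses $i$ and $i+1$, and some $i<K$ has $q_i+q_{i+1}\le2/(K-1)$. For $\nu$ uniform on these two rewards, $G(\nu)=1/2$ and $M(\nu)\le1/(K-1)$. The claim follows from (3). $\square$
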